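\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}
\newcommand{\fM}{\mathfrak M}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\viol}{viol}
\DeclareMathOperator{\clip}{clip}

\title{\Large Certified Robust Option Prices via a Packing Formulation of\\
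Multi-Marginal Martingale Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a deterministic algorithm for the structured multi-marginal martingale
optimal transport problems of Engstr\"om, K\"allblad and Karlsson. For $T$ periods
and a payoff described by tables of total size $Z$, it uses
$\widetilde O(TZ/\delta)$ arithmetic operations. It returns an exactly calibrated
martingale and a pathwise subhedge whose prices differ by at most $\delta$ times the
range of the payoff. Neither irreducibility of the marginals nor regularity of the
payoff is assumed, and the operation count involves no condition number. For two
marginals on $n$ points the count is $\widetilde O(n^2/\delta)$. For barrier, lookback
and Asian options, $Z$ is smaller by a factor of order $n$ than the cost of a single
Sinkhorn sweep. We also show that the martingale Sinkhorn iteration admits no such
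guarantee, even on a $3\times5$ grid.
\end{abstract}

\section{Introduction}\label{sec:intro}

Call prices determine the risk-neutral law of an asset at each traded maturity, but
they leave the joint law open. An exotic option with payoff $\phi(S_0,\dots,S_T)$
therefore has a whole interval of prices consistent with the market. If the marginals
$\mu_t$ are known at the dates $t\in\cT\subseteq\{0,\dots,T\}$, the lower end of this
interval is
\begin{equation}\label{eq:mot}
  \inf\big\{\E_\Q[\phi(S_0,\dots,S_T)] :
  S\text{ is a $\Q$-martingale and }S_t\sim\mu_t\text{ for }t\in\cT\big\},
\end{equation}
and the upper end is found by changing the sign of $\phi$. The question goes back to
Hobson \cite{Hobson}. It was cast as martingale optimal transport (MOT) by
Beiglb\"ock, Henry-Labord\`ere and Penkner \cite{BHP} and by Galichon,
Henry-Labord\`ere and Touzi \cite{GHT}. This article concerns the amount of work
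needed to solve \eqref{eq:mot} to a guaranteed accuracy.

On a finite grid, \eqref{eq:mot} is a linear program with exponentially many variables.
Engstr\"om, K\"allblad and Karlsson \cite{EKK} showed that for many payoffs it is
enough to keep track of the price and one auxiliary state. Their key result
\cite[Theorem~4.5]{EKK} expresses the optimality conditions of the entropy regularised
problem through forward and backward recursions, provided that the marginals are
irreducible. This makes each sweep of a Sinkhorn-type iteration affordable, and the
iteration converges. The number of sweeps needed for a given accuracy is not bounded
there. The iterates satisfy the constraints only approximately, and the effect of the
residuals and the extraction of a subhedge are left as open questions
\cite[Remark~4.4 and Section~6]{EKK}.

Without the martingale constraint such questions have good answers. Altschuler, Weed
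and Rigollet \cite{AWR} combined Sinkhorn's algorithm with a rounding step to
approximate optimal transport in nearly linear time. For two marginals on $n$ points
and costs in $[0,1]$, additive accuracy $\delta$ is reached in
$\widetilde O(n^2/\delta)$ operations by Blanchet et al.\ \cite{BJKS} and Quanrud
\cite{Quanrud}, who reduce the problem to a packing linear program, and by
Jambulapati, Sidford and Tian \cite{JST}. For several marginals, see Fan et al.\
\cite{FHKC} and Augustino et al.\ \cite{Augustino}. All of these works use the fact
that a plan with nearly correct marginals is close in total variation to a feasible
one. For martingale plans this fails, as we shall see in Section~\ref{sec:lower}.

The convergence theory for MOT accordingly depends on the data. Linear convergence of
two-marginal Sinkhorn-type schemes, at a fixed level of regularisation, was proved by
De March \cite{DeMarch}, Chen et al.\ \cite{CCRW}, Kazeykina, Ren and Wang \cite{KRW},
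and Bifronte, Ley and Sylvestre \cite{BLS}; a multi-period statement appears in
\cite{Gautam}. The two-marginal results assume some form of irreducibility, and their
rates depend on the marginals. Guo and Ob{\l}\'oj \cite{GuoObloj} and Tang et al.\
\cite{Tang} relax the martingale constraint. Mattesini and Wiesel \cite{MW} correct a
small martingale bias when there is a reference martingale coupling with density
bounded above and below. General interior-point methods \cite{LeeSidford} solve the
two-marginal problem in about $n^{5/2}$ operations, up to factors logarithmic in the
accuracy and the conditioning, and they remain preferable at high accuracy.

Our main result, Theorem~\ref{thm:main}, covers every feasible discrete problem in the
class of \cite{EKK}. It bounds the total work by $\widetilde O(TZ/\delta)$, where $Z$
is the size of the tables defining the payoff. The output consists of an exactly
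feasible model and an exact subhedge, so it carries its own error certificate. The
bound does not involve the masses of the marginals, the spacing of the grids or the
slack in the convex order. We know of no earlier bound of this kind, even for two
marginals. The algorithm is not the one of \cite{EKK}, and
Proposition~\ref{prop:sinkhorn} shows that a change of algorithm is necessary.

The proof treats calendar spreads as resources. Each move of a martingale uses a
non-negative amount of the spread at each strike. We show that a partially constructed
martingale can be completed to a calibrated one whenever it overdraws neither a spread
nor an atom of a marginal. This carries the packing idea of \cite{BJKS,Quanrud} over to
martingales, by means of the potential picture of Chacon and Walsh \cite{ChaconWalsh}.
We then split the martingale constraint according to the scale of the jumps, which
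makes its violations cheap to repair, and we route the jumps through a search tree,
which makes the program sparse. The program is solved by optimistic mirror descent
\cite{RS,MalitskyTam} with Sherman's area-convex regulariser \cite{Sherman,JT}. Solvers
that are insensitive to the size of non-negative coefficients go back to Luby and Nisan
\cite{LubyNisan}; see \cite{AZO,DK} for later developments. We claim nothing new about
pure packing programs. We analyse our solver in full because we need signed
constraints, an implicitly given matrix and a dual certificate at the same time.

Section~\ref{sec:problem} states the main theorem and evaluates it for standard
options. The packing formulation is derived in Section~\ref{sec:packing} and solved in
Section~\ref{sec:solve}, where the main theorem is proved. Section~\ref{sec:lower}
contains two lower bounds. The analysis of the solver is in the appendix.

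\subsection*{Notation and conventions}

We write $\alpha(c)=\int c\,d\alpha$. For finitely supported positive measures,
$\alpha\le_c\beta$ means that $\alpha(c)\le\beta(c)$ for every convex $c$. This is
equivalent to equality of masses and first moments together with the inequalities for
the calls $c=(\cdot-k)^+$, and it suffices to take $k$ in the union of the supports.
To \emph{split} a point $s$ to $\{s_-,s_+\}$, where $s_-\le s\le s_+$, is to move it to
one of these two points without changing the mean. If $s\in\{s_-,s_+\}$, the split is a
\emph{stay}.

Functions and inequalities act on vectors entrywise, $\odot$ and $\oslash$ are the
entrywise product and quotient, and $|B|$ is the entrywise absolute value of a matrix.
The all-ones vector is $\one$ and the unit vectors are $e_i$. An \emph{operation} is an
exact arithmetic operation, comparison, exponential or logarithm of real numbers.
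Constants in $O(\cdot)$ are absolute, and $\widetilde O(\cdot)$ also hides logarithms of
the dimensions and of $1/\delta$.

\section{Problem formulation and background}\label{sec:problem}

We first describe the payoffs and state the main theorem. We then give examples and
record a constructive form of Strassen's theorem.

\subsection{Problem formulation for payoffs with finite memory}

Let $T\ge1$, and let $S_t$ take values in a set $\cS_t\subset\R$ of $n_t$ points. Let
$\cT$ be non-empty, and let $\mu_t$ be a probability measure on $\cS_t$ for $t\in\cT$.
Denote by $\fM$ the set of martingale laws on $\cS_0\times\dots\times\cS_T$, and by
$\fM(\mu)$ the set of those with the prescribed marginals. No martingale visits a point
of $\cS_{t-1}$ outside $\conv\cS_t$. We delete such points, working backwards in time,
and assume throughout that $\cS_{t-1}\subseteq\conv\cS_t$.

The payoff is given by tables $f_t$ and $g_t$ through
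\begin{equation}\label{eq:payoff}
  \phi=\sum_{t=0}^T f_t(Y_{t-1},S_t),\qquad Y_t=g_t(Y_{t-1},S_t),
\end{equation}
where $Y_{-1}$ is constant. Let $\cY_t$ be the set of values that the memory $Y_t$
takes on grid paths, and put
\[
  Z=\sum_{t=0}^T|\cY_{t-1}|\,n_t,\qquad \Omega=\max\phi-\min\phi,
\]
the extrema being over grid paths. The payoffs of \cite{EKK} are the sums
$\sum_t\phi_t(S_{t-1},X_{t-1},S_t,X_t)$ with $X_0=h_0(S_0)$ and
$X_t=h_t(S_t,S_{t-1},X_{t-1})$. They have the form \eqref{eq:payoff} with
$Y_t=(S_t,X_t)$. Up to a factor two, $Z$ is then at most the number of finite entries
in the cost matrices of \cite{EKK}. Often $Y_t=X_t$ is enough.

A \emph{subhedge} consists of static positions $\lambda_t$, $t\in\cT$, and dynamic
positions $\gamma_t$ such that, on every grid path,
\[
  \sum_{t\in\cT}\lambda_t(S_t)+\sum_{t=1}^T\gamma_{t-1}(S_{t-1},Y_{t-1})(S_t-S_{t-1})
  \le\phi .
\]
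Its price $\sum_{t\in\cT}\mu_t(\lambda_t)$ is at most $\E_\Q[\phi]$ for every
$\Q\in\fM(\mu)$.

\begin{theorem}\label{thm:main}
Suppose that $\fM(\mu)\neq\emptyset$ and let $\delta\in(0,1/2]$. There is a
deterministic algorithm which, in
\[
  O\big(TZ\,\delta^{-1}\log^6(Z/\delta)\big)
\]
operations, computes a law $\widehat\Q\in\fM(\mu)$ and a subhedge $(\lambda,\gamma)$
such that
\[
  \E_{\widehat\Q}[\phi]-\delta\Omega\ \le\ \sum_{t\in\cT}\mu_t(\lambda_t)\ \le\
  \min_{\Q\in\fM(\mu)}\E_\Q[\phi]\ \le\ \E_{\widehat\Q}[\phi].
\]
The law $\widehat\Q$ is returned as a Markov chain for $(S,Y)$ with $O(Z)$ non-zero
transition probabilities.
\end{theorem}

\subsection{Financial examples}

Suppose that all dates share a grid of $n$ points, equally spaced in the Asian case.
The table compares the total cost in Theorem~\ref{thm:main} with the order of the cost
of one sweep of \cite[Algorithm~2]{EKK}. For the latter we count only the non-zero
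entries of its matrices.
\begin{center}
\begin{tabular}{llccc}
\hline
Payoff & Memory $Y_t$ & $Z$ & One sweep & Total cost\\
\hline
$\sum_t\phi_t(S_{t-1},S_t)$ & current price & $O(Tn^2)$ & $Tn^2$ & $\widetilde O(T^2n^2/\delta)$\\
Barrier, digital & hitting indicator & $O(Tn)$ & $Tn^2$ & $\widetilde O(T^2n/\delta)$\\
Parisian & occupation time & $O(T^2n)$ & $T^2n^2$ & $\widetilde O(T^3n/\delta)$\\
Lookback & running maximum & $O(Tn^2)$ & $Tn^3$ & $\widetilde O(T^2n^2/\delta)$\\
Asian & running sum & $O(T^2n^2)$ & $T^2n^3$ & $\widetilde O(T^3n^2/\delta)$\\
\hline
\end{tabular}
\end{center}
For $T=1$ the first row contains every two-marginal problem. In the other rows, for
fixed $T$ and $\delta$ and $n\to\infty$, the whole computation is asymptotically
cheaper than one sweep.

\subsection{Sparse martingale couplings}

The next lemma is a discrete form of the shadow construction of Beiglb\"ock and Juillet
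\cite{BJ}. We include the short proof for the sake of the operation count.

\begin{lemma}\label{lem:strassen}
Let $\alpha\le_c\beta$ have $n$ atoms in total. In $O(n\log n)$ operations one can find
a martingale coupling of $\alpha$ and $\beta$ which is a sum of at most $n$ weighted
splits.
\end{lemma}

\begin{proof}
Take an atom $s$ of $\alpha$, and let $s_-\le s\le s_+$ be the nearest atoms of $\beta$
on either side, with $s_\pm=s$ if $\beta$ has an atom at $s$. Split mass from $s$ to
$\{s_-,s_+\}$ until one of the atoms involved is exhausted, and let $\alpha',\beta'$ be
the remainders. The function $k\mapsto(\beta'-\alpha')((\cdot-k)^+)$ agrees with
$k\mapsto(\beta-\alpha)((\cdot-k)^+)$ outside $(s_-,s_+)$. It is concave on
$[s_-,s_+]$, because $\beta'$ has no atom in the interior. It is therefore non-negative,
so $\alpha'\le_c\beta'$ and we can repeat. Each round removes an atom and needs one
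search in an ordered set.
\end{proof}

\section{Reformulation as a packing problem}\label{sec:packing}

In this section and the next we assume that $\cS_0=\{s_0\}$, that $0\in\cT$ and that
$f_0=0$. This is arranged by prepending a date at which the price equals the common mean
of the marginals. A subhedge for the extended problem gives one for the original problem
at the same price. Indeed, if $\tau\ge1$ is a constrained date, the constant $\lambda_0$
can be added to $\lambda_\tau$, and the gain over the artificial period can be written
as $\gamma_0(S_\tau-s_0)-\sum_{t=2}^\tau\gamma_0(S_t-S_{t-1})$.

We also replace the payoff by non-negative rewards. Let $\bar f_T=0$ and, for
$y\in\cY_{t-1}$,
\[
  \bar f_{t-1}(y)=\max_{s\in\cS_t}\big[f_t(y,s)+\bar f_t(g_t(y,s))\big],\qquad
  r_t(y,s)=\frac{\bar f_{t-1}(y)-f_t(y,s)-\bar f_t(g_t(y,s))}{\Omega}\ge0,
\]
with $r_t=0$ if $\Omega=0$. These quantities, and $\Omega$, are computed in $O(Z)$
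operations. By telescoping,
\begin{equation}\label{eq:reward}
  R:=\sum_{t=1}^Tr_t(Y_{t-1},S_t)\in[0,1]
  \qquad\text{and}\qquad \phi=\max\phi-\Omega R
\end{equation}
on every grid path.

\subsection{A sparse network for martingale steps}

Arrange $\cS_t$ in a balanced binary search tree. Write $s\sim s'$ if $s=s'$ or if one
of the two points is an ancestor of the other. There are $O(n_t\log(2n_t))$ related
pairs. This is a familiar way of adding shortcuts to a line \cite{AlonSchieber}, and it
can also carry martingales.

\begin{lemma}\label{lem:tree}
Let $s_-\le s\le s_+$ belong to $\cS_t$. The split of $s$ to $\{s_-,s_+\}$ can be
performed in three steps, each of which splits the current point to points related to it.
\end{lemma}

\begin{proof}
Every interval of grid points has a unique point of least depth, which is related to all
points of the interval. Let $z$ be this point for $[s_-,s_+]$. By symmetry we may assume
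that $s\le z$. Let $z'$ be this point for $[s_-,s]$, so that
$s_-\le z'\le s\le z\le s_+$. First split $s$ to $\{z',z\}$. Next split $z'$ to
$\{s_-,z\}$, while $z$ stays. Finally split $z$ to $\{s_-,s_+\}$, while $s_-$ stays.
\end{proof}

Let $\Pi_t$ be the kernel which splits a point of $\conv\cS_t$ to its nearest neighbours
in $\cS_t$, and which fixes the points of $\cS_t$. Our network has a root $o$ with price
$s_0$, and vertices
\[
  (t,y,s,\ell),\qquad 1\le t\le T,\quad y\in\cY_{t-1},\quad s\in\cS_t,\quad
  \ell\in\{0,1,2,3\},
\]
with price $s$. The vertex $(t,y,s,3)$ is called an \emph{exit} and has reward
$r_t(y,s)$. The other vertices have reward zero. The edges are
\begin{align*}
  (t,y,s,\ell)&\to(t,y,s',\ell+1) &&\text{if } s\sim s'\text{ and }\ell\le2,\\
  (t,y,s,3)&\to(t+1,g_t(y,s),s',0) &&\text{if } t<T\text{ and }\Pi_{t+1}(s,s')>0,\\
  o&\to(1,Y_0,s',0) &&\text{if }\Pi_1(s_0,s')>0.
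\end{align*}
There are $O(Z\log Z)$ of them. The edges ending in the vertices $(t,y,\cdot,\cdot)$
form the \emph{block} $(t,y)$. All edges leaving a given vertex lie in the same block.
The \emph{jump} of an edge is the change of price along it. The exits on a directed path
are part of a grid path, so by \eqref{eq:reward} every directed path has total reward at
most one.

\subsection{Formulation as a linear program with capacities}

Put $H=16T/\delta$. For each vertex $v$ choose a set $\Sigma_v$ of \emph{scales} among
the non-zero absolute jumps of the edges leaving $v$. We require that distinct scales
differ by a factor of at least two, and that every such absolute jump lies in
$[\sigma,2\sigma)$ for some $\sigma\in\Sigma_v$. A greedy choice in increasing order
achieves this.

The variables of the program are indexed by \emph{moves}. A move $j$ starts at a vertex,
whose price we denote by $s(j)$, and has a jump $\Delta_j$ and a weight $p_j\in(0,1]$.
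Let $v$ be a vertex with price $s$ whose outgoing edges lie in the block $(t,y)$. The
moves starting at $v$ are said to belong to this block, and we write $t(j)=t$ for them.
They are the following.
\begin{itemize}
\item An edge with jump zero gives one move, with $p_j=1$.
\item For each $\sigma\in\Sigma_v$, each edge whose jump satisfies
  $\sigma\le|\Delta_j|\le H\sigma$ gives a move of scale $\sigma$, with
  $p_j=\sigma/|\Delta_j|$.
\item For each $\sigma\in\Sigma_v$ and each sign with $s\pm H\sigma\in\conv\cS_t$, there
  is a \emph{truncated} move of scale $\sigma$, with $\Delta_j=\pm H\sigma$ and
  $p_j=1/H$. It ends at no vertex.
\end{itemize}
The number of moves is $m=O(Z\log Z\log H)=O(Z\log^2(Z/\delta))$.

Given $x\in\R_+^m$, we regard $p_jx_j$ as the mass carried by the move $j$. Let $\cR(x)$
be the sum of these masses multiplied by the rewards of the vertices at which they end.
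We call $x$ \emph{admissible} if
\begin{subequations}\label{eq:adm}
\begin{align}
  \sum_{j\text{ starts at }v}p_jx_j-\sum_{j\text{ ends at }v}p_jx_j&\le 1_{\{v=o\}}
   &&\text{for all }v,\label{eq:flow}\\
  \sum_{j\text{ starts at $v$ with scale }\sigma}\sgn(\Delta_j)\,x_j&=0
   &&\text{for all $v$ and }\sigma\in\Sigma_v.\label{eq:balance}
\end{align}
\end{subequations}
Since $p_j\Delta_j=\sigma\sgn(\Delta_j)$, equation \eqref{eq:balance} is the martingale
condition imposed at each scale separately. All coefficients in \eqref{eq:adm} lie in
$[-1,1]$, whatever the grids.

It remains to express the marginals. Let $\tau\in\cT\setminus\{0\}$, let $\tau^-$ be the
preceding element of $\cT$, and let $k\in\cS_\tau$. Put $c_{\tau,k}(s)=(s-k)^+$. For
$\tau^-<t<\tau$, let $c_{t,k}$ be the piecewise linear interpolant of $c_{t+1,k}$ on
$\cS_t$, with its two outer pieces extended to $\R$ (a constant if $n_t=1$). These
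functions are convex, and
\begin{equation}\label{eq:interp}
  \Pi_tc_{t,k}=c_{t,k}\ \text{ on }\conv\cS_t\quad(\tau^-<t\le\tau),\qquad
  c_{t,k}=c_{t+1,k}\ \text{ on }\cS_t\quad(\tau^-<t<\tau).
\end{equation}
With $c'$ denoting the right derivative, set
\[
  J_j(c)=c(s(j)+\Delta_j)-c(s(j))-c'(s(j))\Delta_j .
\]
This is linear in $c$, and non-negative when $c$ is convex. The \emph{capacity
constraints} are, for $\tau\in\cT\setminus\{0\}$ and $s,k\in\cS_\tau$,
\begin{subequations}\label{eq:cap}
\begin{align}
  \sum_{j\text{ ends at some }(\tau,y,s,3)}p_jx_j&\le\mu_\tau(\{s\}),\label{eq:mass}\\
  \sum_{j:\ \tau^-<t(j)\le\tau}p_jx_j\,J_j(c_{t(j),k})
   &\le\mu_\tau(c_{\tau,k})-\mu_{\tau^-}(c_{\tau^-+1,k}).\label{eq:call}
\end{align}
\end{subequations}
We enumerate them as $\ip{a_i}{x}\le d_i$. Here $a_i\ge0$, and $d_i$ is the market price
of a static portfolio $\psi_i$, namely
\[
  \psi_i=1_{\{S_\tau=s\}}\qquad\text{or}\qquad
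  \psi_i=c_{\tau,k}(S_\tau)-c_{\tau^-+1,k}(S_{\tau^-}).
\]
The second portfolio is a calendar spread, adjusted for the intermediate grids.

\begin{theorem}\label{thm:equiv}
Suppose that $\fM(\mu)\ne\emptyset$.
\begin{enumerate}
\item[(i)] For every $\Q\in\fM$, calibrated or not, there is an admissible $x$ with
\[
  \|x\|_1\le16T,\qquad \cR(x)\ge\E_\Q[R]-\delta/2,\qquad
  \ip{a_i}{x}\le\E_\Q[\psi_i]\quad\text{for all }i.
\]
In particular, $d_i\ge0$ for all $i$.
\item[(ii)] From any admissible $x$ satisfying \eqref{eq:cap} one can compute, in
$O(m\log m)$ operations, a law $\widehat\Q\in\fM(\mu)$ with
$\E_{\widehat\Q}[R]\ge\cR(x)$. It is a Markov chain for $(S,Y)$ with $O(Z)$ non-zero
transition probabilities.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We realise $\Q$ by a random walk on the network. By Lemma~\ref{lem:strassen}, the
conditional law of $S_t$ given $S_0,\dots,S_{t-1}$ is a mixture of splits of $S_{t-1}$.
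Draw one of them, with targets $s_-,s_+\in\cS_t$. Apply $\Pi_t$, which keeps the price in
$[s_-,s_+]$, and then the three steps of Lemma~\ref{lem:tree}. The walk makes $4T$ steps
and visits the exits $(t,Y_{t-1},S_t,3)$, where $S$ has law $\Q$.

Consider a step from a vertex $v$ which is not a stay. Let its possible jumps be
$-a<0<b$, and choose $\sigma\in\Sigma_v$ with $\sigma\le\min(a,b)<2\sigma$. If
$\max(a,b)\le H\sigma$, both outcomes are moves of scale $\sigma$. Otherwise suppose that
$b>H\sigma$, the other case being symmetric. We then perform the step in two stages.
First split the displacement to $\{-a,H\sigma\}$; both outcomes are moves of scale
$\sigma$. If the truncated move occurs, \emph{mark} the walk and split $H\sigma$ to
$\{-a,b\}$. The law of the walk on the vertices is unchanged. The conditional probability
of marking in one step is at most $a/(a+H\sigma)\le2/H$.

Define $x$ by letting $p_jx_j$ be the probability that the walk makes the move $j$ and was
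unmarked before that move. The walk can leave a vertex other than $o$ unmarked only after
arriving there by a counted move, which gives \eqref{eq:flow}. Each split has conditional
mean zero, and its scale is fixed before its outcome is drawn, which gives
\eqref{eq:balance}. A stay contributes at most $1$ to $\|x\|_1$. A split of scale
$\sigma$ with jumps $-a,b$, after any truncation, contributes conditionally at most
\[
  \frac{2ab}{(a+b)\sigma}\le\frac{2\min(a,b)}\sigma<4 .
\]
Hence $\|x\|_1\le16T$. With probability at least $1-8T/H=1-\delta/2$ the walk is never
marked, and then the counted moves collect all of $R\in[0,1]$. This gives the bound on
$\cR(x)$.

The left-hand side of \eqref{eq:mass} is at most $\Q(S_\tau=s)$. For \eqref{eq:call},
note that every stage between the dates $t-1$ and $t$ has conditional mean zero. So, for
$c=c_{t,k}$, the quantity $\E_\Q[c(S_t)-c(S_{t-1})]$ is the expected sum of the
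non-negative terms $c(s+\Delta)-c(s)-c'(s)\Delta$ over these stages. Keeping only the
counted moves,
\[
  \sum_{t(j)=t}p_jx_jJ_j(c_{t,k})\le\E_\Q[c_{t,k}(S_t)-c_{t,k}(S_{t-1})].
\]
By \eqref{eq:interp}, the sum of the right-hand sides over $\tau^-<t\le\tau$ telescopes
to $\E_\Q[\psi_i]$. Taking $\Q\in\fM(\mu)$ shows that $d_i\ge0$.

(ii) We construct the chain forwards in time. The induction hypothesis is that up to
date $t-1$ it is a martingale with the prescribed marginals, and that the probability of
$\{Y_{t-2}=y',S_{t-1}=s\}$ is at least the mass that $x$ carries into the exit
$(t-1,y',s,3)$. For $t=1$ the root, with probability one, takes the place of these exits.

Fix $y\in\cY_{t-1}$ and let $\alpha_y$ be the law of $S_{t-1}$ restricted to
$\{Y_{t-1}=y\}$. Place the probabilities just mentioned on the exits that lead into the
block $(t,y)$, and transport the masses $p_jx_j$ through this block. By \eqref{eq:flow}
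enough mass is always available. Let $q_y$ be the measure on $\cS_t$ that arrives at the
exits of date $t$. Let $\rho_y$ be the rest of the mass, located at the price of the
vertex where it was left, or at $s(j)+\Delta_j$ if it made a truncated move $j$. Then
$\rho_y$ is supported in $\conv\cS_t$, and \eqref{eq:balance} gives
\begin{equation}\label{eq:block}
  (q_y+\rho_y-\alpha_y)(c)=\sum_{j\text{ in block }(t,y)}p_jx_jJ_j(c)\ge0
\end{equation}
for every convex $c$. Thus $\alpha_y\le_cq_y+\rho_y\le_cq_y+\rho_y\Pi_t$. Put
$\nu_t=\sum_y(q_y+\rho_y\Pi_t)$. We shall choose a measure $\beta_y\ge q_y$ on $\cS_t$
with $\alpha_y\le_c\beta_y$, and use the coupling of Lemma~\ref{lem:strassen} between them
as the transition on $\{Y_{t-1}=y\}$. If $t\notin\cT$, we take
$\beta_y=q_y+\rho_y\Pi_t$, so that $S_t$ has law $\nu_t$.

Now let $t=\tau\in\cT$ and $k\in\cS_\tau$. Apply \eqref{eq:block} to $c_{t',k}$ in every
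block of every date $t'\in(\tau^-,\tau]$ and sum. Since $S_{\tau^-}$ has law
$\mu_{\tau^-}$, equations \eqref{eq:interp} and \eqref{eq:call} give
\[
  \nu_\tau(c_{\tau,k})=\mu_{\tau^-}(c_{\tau^-+1,k})
   +\sum_{\tau^-<t(j)\le\tau}p_jx_jJ_j(c_{t(j),k})\le\mu_\tau(c_{\tau,k}).
\]
Both $\nu_\tau$ and $\mu_\tau$ are probability measures on $\cS_\tau$ with mean $s_0$, so
$\nu_\tau\le_c\mu_\tau$. Subtracting $\sum_yq_y$ from both yields
\[
  \sum_y\rho_y\Pi_\tau\ \le_c\ \mu_\tau-\sum_yq_y ,
\]
and the right-hand side is a positive measure by \eqref{eq:mass}.
Lemma~\ref{lem:strassen} provides a martingale kernel $\Xi$, with $O(n_\tau)$ non-zero
entries, which maps the left-hand side to the right-hand side. Take
$\beta_y=q_y+\rho_y\Pi_\tau\Xi$. Then $\alpha_y\le_c\beta_y$ and
$\sum_y\beta_y=\mu_\tau$, which completes the induction.

Since $\beta_y\ge q_y$ at every date and the rewards are non-negative,
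$\E_{\widehat\Q}[R]\ge\cR(x)$. Forming the measures $q_y$ and $\rho_y\Pi_t$ takes one
binary search for each move and each vertex. Applying $\Xi$ takes $O(n_\tau)$ operations
for each block. The measures $\alpha_y$ and $\beta_y$ of all blocks have $O(Z)$ atoms in
total, which gives the remaining claims.
\end{proof}

\section{Solving the packing problem via regularisation}\label{sec:solve}

The constraints of our program are of two kinds. Those in \eqref{eq:adm} have
coefficients of both signs, but bounded ones. Those in \eqref{eq:cap} have non-negative
coefficients, which may be arbitrarily large compared with the right-hand sides. We use
a method that treats each kind accordingly.

\subsection{A regularised primal--dual iteration}

Let $r\in[0,1]^m$. Let $A\in\R_+^{N\times m}$ have first row $\one^\top$. Let $B$ be a
real matrix with $m$ columns, each of $\ell_1$-norm at most one, and let $b\ge0$ satisfy
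$\|b\|_1\le1$. Define
\[
  F(x)=\ip rx-\|(Bx-b)^+\|_1 .
\]
For an accuracy $\zeta\in(0,1)$ and a sufficiently large absolute constant $\Theta_0$, set
\begin{gather*}
  \Theta=\max\{\Theta_0,(m+N)/\zeta\},\qquad L=\lceil\log\Theta\rceil,\qquad
  \kappa=\Theta^{-2},\qquad\Gamma=12L,\qquad M=320\Gamma L,\\
  \eta=1/(8M),\qquad K=\lceil50L/(\eta\zeta)\rceil,\qquad
  I=\lceil\log_5(6\Gamma/(\eta\zeta))\rceil .
\end{gather*}
Thus $K=O(L^3/\zeta)$ and $I=O(L)$. In Algorithm~\ref{alg}, $\clip$ is the projection
onto $[0,1]$.

\begin{algorithm}[ht]
\begin{algorithmic}
\State Discard the columns $j$ with $(A^\top\one)_j>\Theta$, and then the zero rows of $B$
\State $z_{-1}=z_0=(x_0,u_0,w_0)\gets(\kappa\one,0,\kappa\one)$
\For{$l=0,\dots,K-1$}
  \State $(\tilde x_l,\tilde u_l,\tilde w_l)\gets2z_l-z_{l-1}$ and $u\gets u_l$
  \For{$I+1$ rounds}
    \State $x\gets x_l\odot\exp\big(\tfrac1{10}\big[\eta(r-B^\top\tilde u_l-A^\top\tilde w_l)
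            +|B|^\top(u_l^2-u^2)\big]\big)$
    \State $u\gets\clip\big(\big[(|B|x_l)\odot u_l+\tfrac\eta2(B\tilde x_l-b)\big]
            \oslash(|B|x)\big)$
  \EndFor
  \State $w\gets\max\{\kappa\one,\ w_l\odot\exp(\eta(A\tilde x_l-\one))\}$
  \State $z_{l+1}=(x_{l+1},u_{l+1},w_{l+1})\gets(x,u,w)$
\EndFor
\State \Return $\big(z_{K-1}+\sum_{l=1}^{K-1}z_l\big)/K$
\end{algorithmic}
\caption{Iteration for a packing problem with signed side constraints.}
\label{alg}
\end{algorithm}

\begin{proposition}\label{prop:solver}
From the output of Algorithm~\ref{alg} one obtains, with $O(1)$ further matrix--vector
products, vectors $\hat x\ge0$, $0\le\hat u\le\one$ and $\hat w\ge0$ such that
\[
  A\hat x\le\one,\qquad r\le B^\top\hat u+A^\top\hat w,\qquad
  \ip b{\hat u}+\|\hat w\|_1\le F(\hat x)+6\zeta .
\]
\end{proposition}

The proof is given in the appendix.

\subsection{Using the structure for products and rounding}

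The constraints \eqref{eq:call} form a dense matrix, which we never write down.

\begin{lemma}\label{lem:products}
After $O(m\log m)$ operations of preprocessing, the numbers $d_i$ are available, and the
maps $w\mapsto\sum_iw_ia_i$ and $x\mapsto(\ip{a_i}x)_i$ can be evaluated in $O(m)$
operations.
\end{lemma}

\begin{proof}
In the preprocessing we locate $s(j)$ and $s(j)+\Delta_j$ in $\cS_{t(j)}$ for every move,
and each point of $\cS_t$ in $\cS_{t+1}$. The constraints \eqref{eq:mass} have at most $m$
non-zero coefficients. For \eqref{eq:call}, fix $\tau$ and weights $w_k$, $k\in\cS_\tau$.
The entry of the weighted sum at the move $j$ is $p_jJ_j(\chi_{t(j)})$, where
$\chi_t=\sum_kw_kc_{t,k}$. Two cumulative sums give the slopes and values of $\chi_\tau$
on $\cS_\tau$. Those of $\chi_t$ follow from those of $\chi_{t+1}$ by interpolation, in
$O(n_t)$ operations. Each $J_j(\chi_{t(j)})$ then costs $O(1)$ operations. Altogether the
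first map is a sequence of $O(m)$ additions and multiplications by fixed numbers. Running
this sequence in reverse evaluates its transpose, which is the second map. Finally,
$\mu_{\tau^-}(c_{\tau^-+1,k})$ is the price of the call with strike $k$ under
$\mu_{\tau^-}\Pi_{\tau^-+1}\cdots\Pi_\tau$, so cumulative sums also give the $d_i$.
\end{proof}

Next we show that violations of \eqref{eq:adm} are not amplified from one date to the
next. Let $\viol(x)=E_1+E_2$, where $E_1$ is the total amount by which the inequalities
\eqref{eq:flow} fail, and $E_2$ is the sum of the absolute values of the left-hand sides
of \eqref{eq:balance}.

\begin{lemma}\label{lem:repair}
From any $x\in\R_+^m$ one can compute, in $O(m)$ operations, an admissible $x'$ with
$0\le x'\le x$ and $\cR(x')\ge\cR(x)-2\viol(x)$.
\end{lemma}

\begin{proof}
In each equation \eqref{eq:balance}, scale down the variables of the heavier sign until it
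holds. This lowers $\|x\|_1$ by $E_2$. As $p_j\le1$, it lowers $\cR$ by at most $E_2$, and
the total excess in \eqref{eq:flow} is afterwards at most $E_1+E_2$.

Now visit the vertices in topological order. At each one, multiply all outgoing variables
by the largest factor in $[0,1]$ for which \eqref{eq:flow} holds there. This preserves
\eqref{eq:balance}. The mass removed from the moves leaving $v$ is at most the excess at
$v$ before this pass plus the mass removed from the moves entering $v$. Letting truncated
moves end in a dummy sink, the removed masses therefore decompose into directed paths of
total weight at most $E_1+E_2$. Each path has reward at most one. The total loss is at
most $E_1+2E_2$.
\end{proof}

\subsection{The full algorithm}

The algorithm solves the program, repairs and completes the primal solution, and converts
the multipliers into a hedge.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
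\emph{Step 1: solving the program.} We use Proposition~\ref{prop:solver} with the variable
$\xi=x/(16T)$ and accuracy $\zeta=\delta/(1536T)$. Write \eqref{eq:adm} as $B_0x\le b_0$,
with two inequalities for each equation. A column of $B_0$ has at most four non-zero
entries, all in $[-1,1]$. Put $B=B_0/4$ and $b=b_0/(64T)$, and define $r$ by
$8\ip rx=\cR(x)$. Then
\[
  128T\,F(\xi)=\cR(x)-2\viol(x).
\]
Let the rows of $A$ be $\one^\top$ and the vectors $16Ta_i^\top/d_i$ with $d_i>0$. Zero
capacities, which arise for instance from reducible marginals, are handled as follows. Let
$a^0=\sum_{d_i=0}a_i$. Apply the proposition to the columns $j$ with $a^0_j=0$, and extend
its primal vector $\hat\xi$ by zero to the other columns.

\emph{Step 2: the model.} The vector $16T\hat\xi$ satisfies all of \eqref{eq:cap}.
Lemma~\ref{lem:repair} gives an admissible $x'\le16T\hat\xi$. It still satisfies
\eqref{eq:cap}, because $a_i\ge0$, and
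\begin{equation}\label{eq:primal}
  \cR(x')\ge128T\,F(\hat\xi)\ge128T\big(\ip b{\hat u}+\|\hat w\|_1\big)-\delta/2 .
\end{equation}
Theorem~\ref{thm:equiv}(ii) turns $x'$ into $\widehat\Q\in\fM(\mu)$ with
$\E_{\widehat\Q}[R]\ge\cR(x')$.

\emph{Step 3: the static positions.} Let $\Lambda$ be $2$ divided by the smallest positive
entry of $a^0$, or $0$ if $a^0=0$. Since $r-B^\top\hat u\le2\cdot\one$, the inequality
$r\le B^\top\hat u+A^\top\hat w+\Lambda a^0$ holds in all columns. For a capacity with
$d_i>0$ let $\pi_i$ be $128T/d_i$ times the corresponding entry of $\hat w$, and for
$d_i=0$ let $\pi_i=8\Lambda$. If $x$ is admissible and $\|x\|_1\le16T$, taking the inner
product with $8x$ gives
\[
  \cR(x)-\sum_i\pi_i\big(\ip{a_i}x-d_i\big)\le128T\big(\ip b{\hat u}+\|\hat w\|_1\big).
\]
As $\pi_i\ge0$, Theorem~\ref{thm:equiv}(i) and \eqref{eq:primal} now show that
\[
  \E_\Q\Big[R-\sum_i\pi_i(\psi_i-d_i)\Big]\le\cR(x')+\delta\le\E_{\widehat\Q}[R]+\delta
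  \qquad\text{for every }\Q\in\fM .
\]
Collect the terms of $-\Omega\sum_i\pi_i(\psi_i-d_i)$ by date, so as to write it as
$\sum_{t\in\cT}\lambda_t(S_t)$. The $\lambda_t$ are tabulated as in
Lemma~\ref{lem:products}. This portfolio has market price zero, and by \eqref{eq:reward}
\begin{equation}\label{eq:lagr}
  \E_\Q\Big[\phi-\sum_{t\in\cT}\lambda_t(S_t)\Big]\ge\E_{\widehat\Q}[\phi]-\delta\Omega
  \qquad\text{for every }\Q\in\fM .
\end{equation}

\emph{Step 4: the dynamic positions.} We use the classical backward recursion by convex
envelopes. Put $\lambda_t=0$ for $t\notin\cT$, and $V_T=0$. For $y\in\cY_{t-1}$, let
$V_{t-1}(\cdot,y)$ be the lower convex envelope on $\conv\cS_t$ of
\[
  \cS_t\ni s\mapsto f_t(y,s)-\lambda_t(s)+V_t(s,g_t(y,s)).
\]
It is piecewise linear, so it has a finite supporting slope $\gamma_{t-1}(s,y)$ at every
$s\in\conv\cS_t$. On every grid path,
\[
  V_{t-1}(S_{t-1},Y_{t-1})+\gamma_{t-1}(S_{t-1},Y_{t-1})(S_t-S_{t-1})
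  \le f_t(Y_{t-1},S_t)-\lambda_t(S_t)+V_t(S_t,Y_t).
\]
Summing over $t$ shows that we obtain a subhedge if we replace the constant
$\lambda_0(s_0)$ by $V_0(s_0,Y_0)$. Its price is $V_0(s_0,Y_0)-\lambda_0(s_0)$. Let
$\Q^\circ\in\fM$ split $S_{t-1}$ to the nearest points at which the envelope touches the
enveloped function. Then
\[
  V_0(s_0,Y_0)=\E_{\Q^\circ}\Big[\phi-\sum_{t\ge1}\lambda_t(S_t)\Big].
\]
The price of the subhedge is thus the left-hand side of \eqref{eq:lagr} for $\Q^\circ$,
and so is at least $\E_{\widehat\Q}[\phi]-\delta\Omega$. The other two inequalities of the
theorem follow from feasibility.

\emph{Operation count.} We have $N=O(Z)$ and $L=O(\log(Z/\delta))$. Algorithm~\ref{alg}
makes $O(TL^3/\delta)$ iterations. Each costs $O(mL)$ operations, by
Lemma~\ref{lem:products} and the sparsity of $B$. Since $m=O(Z\log^2(Z/\delta))$, this is
the stated bound. Step~4 needs one planar convex hull for each block and one binary search
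for each table entry, that is, $O(Z\log Z)$ operations. Everything else takes
$O(m\log m)$ operations.
\end{proof}

\section{Computational lower bounds}\label{sec:lower}

We now compare Theorem~\ref{thm:main} with what Sinkhorn's iteration, and any deterministic
algorithm, can achieve. In this section $T=1$ and $\cT=\{0,1\}$, and $\mu_0$ need not be a
point mass.

\subsection{The martingale Sinkhorn iteration}

For a regularisation parameter $\varepsilon>0$, the method of \cite[Algorithm~2]{EKK} starts
from $\lambda_0=\lambda_1=0$ and $\gamma=1$. Each sweep maximises
\[
  \Phi=\mu_0(\lambda_0)+\mu_1(\lambda_1)-\varepsilon\sum_{s,s'}
  \exp\Big(\frac{\lambda_0(s)+\lambda_1(s')+\gamma(s)(s'-s)-\phi(s,s')}\varepsilon\Big)
\]
over $\lambda_0$, then $\lambda_1$, then $\gamma$. We assume that these maximisations are
exact.

\begin{proposition}\label{prop:sinkhorn}
For every $\theta\in(0,1/2]$ there are irreducible marginals on three and five points, with
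all masses at least $1/12$, and a payoff with values in $\{0,1\}$, such that the following
hold.
\begin{enumerate}
\item[(i)] There is a martingale with first marginal $\mu_0$, and second marginal within
$\theta/2$ of $\mu_1$ in $\ell_1$, whose expected payoff is at least $3/16$ below the value
of \eqref{eq:mot}.
\item[(ii)] For every $\varepsilon\in(0,1]$, at least $1/(8\theta)-96$ sweeps are needed
before the iterate $\lambda_1$ is part of any subhedge whose price is within $1/8$ of the
value.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\mu_0$ give the masses $\frac14,\frac12,\frac14$ to $-1,0,1$. Let
$\cS_1=\{0,\pm\theta,\pm2\}$ and $\phi=1_{\{S_0=S_1=0\}}$. Consider two martingales started
from $\mu_0$. In the first, $0$ stays and $\pm1$ is split to $\{\pm\theta,\pm2\}$. In the
second, $\pm1$ is split to $\{0,\pm2\}$, while $0$ stays with probability $\frac12$ and is
otherwise split to $\{-\theta,\theta\}$. Their terminal laws $\nu$ and $\nu'$ both give mass
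$\frac12$ to $0$, and
\[
  \nu(\{\pm\theta\})=\frac1{4(2-\theta)},\qquad
  \nu(\{\pm2\})=\frac{1-\theta}{4(2-\theta)},\qquad
  \nu'(\{\pm\theta\})=\nu'(\{\pm2\})=\frac18
\]
for each sign. Hence $\|\nu-\nu'\|_1\le\theta/2$. Take $\mu_1=\frac34\nu+\frac14\nu'$. The
pair $(\mu_0,\mu_1)$ is irreducible, because every point of $(-2,2)$ lies strictly between
the targets of some split of the second martingale. Under any $\Q\in\fM(\mu)$, Jensen's
inequality gives
\[
  \theta\,\Q(S_0=0,\,S_1\ne0)\le\E_\Q|S_1|-\E_\Q|S_0|=\theta/16 ,
\]
so the value is at least $7/16$. The second martingale has expected payoff $1/4$. This
proves (i).

A subhedge as in (ii) has price at least $5/16$ under $(\mu_0,\mu_1)$ and at most $1/4$
under $(\mu_0,\nu')$. It therefore satisfies $\|\lambda_1\|_\infty\ge1/(8\theta)$. We now
bound the growth of the iterates. Weak duality gives $\Phi\le1$. After the very first
update, $\lambda_0\ge-3-\log20\ge-6$ and so $\Phi\ge-7$. No update decreases $\Phi$. An
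update which changes $\lambda_1$ by $\varepsilon h$ increases $\Phi$ by
\[
  \varepsilon\,\mu_1(h-1+e^{-h})\ge\frac\varepsilon{12}\big(\|h\|_\infty-1\big),
\]
since $h-1+e^{-h}\ge(|h|-1)^+$. These increases add up to at most $8$. After $k$ sweeps we
thus have $\|\lambda_1\|_\infty\le\varepsilon k+96\le k+96$.
\end{proof}

So small residuals do not certify a price, and no choice of $\varepsilon\in(0,1]$ bounds the
number of sweeps needed for a good hedge. Theorem~\ref{thm:main}, with $\delta=1/8$, solves
all these instances in a number of operations that does not depend on $\theta$.

\subsection{The size of the payoff table}

\begin{proposition}
For every even $n$ there are marginals on $n$ points with the following property. A
deterministic algorithm which finds the value of \eqref{eq:mot} to within $1/8$, for all
payoffs with values in $\{0,1\}$, reads at least $n^2/4$ entries of some payoff.
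\end{proposition}

\begin{proof}
Let $\mu_0$ and $\mu_1$ be uniform on symmetric subsets of $[-\frac12,\frac12]$ and of
$[-2,-1]\cup[1,2]$, respectively. Let $v\ge1$ be the variance of $\mu_1$. The masses
$n^{-2}(1+ss'/v)$ define a martingale coupling and are at most $2n^{-2}$. The payoff
$\phi\equiv1$ has value one. If the algorithm reads fewer than $n^2/4$ of its entries, set
the unread entries to zero. The output is unchanged, while the value drops to at most $1/2$.
\end{proof}

Here $Z=n+n^2$. For fixed $T$ and $\delta$, the dependence on $Z$ in Theorem~\ref{thm:main}
therefore cannot be improved in general by more than logarithmic factors.

\section{Summary and future work}

We have shown that every feasible structured MOT problem on finite grids can be solved in
$\widetilde O(TZ/\delta)$ operations, with an exactly calibrated model and an exact subhedge
as certificate. The result is a bound in exact real arithmetic. We have not optimised the
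constants or the logarithmic factors, studied rounding errors, or run experiments, and on
well-conditioned data the iteration of \cite{EKK} may well be faster in practice. We do not
know whether the factor $T$ in front of $Z$ can be removed. The case of several assets is also
open: the completion in Theorem~\ref{thm:equiv} uses that calls determine the convex order,
which is special to the line.

\appendix
\section*{Appendix: Analysis of the iteration}

\begin{proof}[Proof of Proposition~\ref{prop:solver}]
Until the last step we work with the rows and columns retained by Algorithm~\ref{alg}. Since
$m,N\le\zeta\Theta$ and $A^\top\one\le\Theta\one$, we have $Ax_0\le\one$,
$A^\top w_0\le\one$ and $m\kappa,N\kappa\le\zeta$. Points $z=(x,u,w)$ range over the domain
$x\ge0$, $0\le u\le\one$, $w\ge\kappa\one$. Define
\begin{align*}
  \cL(x;u,w)&=\ip rx-\ip u{Bx-b}-\ip w{Ax-\one},\\
  G(z)&=(r-B^\top u-A^\top w,\ Bx-b,\ Ax-\one),\\
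  \gap(z',z)&=\ip{G(z')}{z-z'}=\cL(x;u',w')-\cL(x';u,w).
\end{align*}
The last expression is affine in $z'$. We write $G_l=G(z_l)$.

\emph{Step 1: the regulariser.} Let $h(x)=\sum_j(x_j\log x_j-x_j)$, with Bregman divergence
$\KL$. Let $D$ be the Bregman divergence of
$\omega(z)=10h(x)+\ip{|B|x}{u^2}+h(w)$. For $x>0$,
\[
  D(z',z)=10\KL(x',x)+\KL(w',w)+\ip{|B|x'}{(u'-u)^2}+2\ip{|B|(x'-x)}{u\odot(u'-u)} .
\]
With $\vee$ denoting the entrywise maximum, put
\[
  \mathsf X^2=\sum_j\frac{(x_j'-x_j)^2}{x_j'\vee x_j},\qquad
  \mathsf U^2=\ip{|B|(x'\vee x)}{(u'-u)^2},\qquad
  \mathsf W^2=\sum_i\frac{(w_i'-w_i)^2}{w_i'\vee w_i}.
\]
Taylor's formula gives $\KL(x',x)\ge\mathsf X^2/2$ and $\KL(w',w)\ge\mathsf W^2/2$. By the
Cauchy--Schwarz inequality and the bound on the columns of $B$,
\[
  \sum_{i,j}|B_{ij}|\,|x_j'-x_j|\,|u_i'-u_i|\le\mathsf X\mathsf U .
\]
As $u,u'$ have entries in $[0,1]$, the last two terms of $D$ add up to at least
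$\mathsf U^2-3\mathsf X\mathsf U$. Therefore
\begin{equation}\label{eq:D}
  D(z',z)\ge\tfrac12(\mathsf X^2+\mathsf U^2)+\KL(w',w)
  \ge\tfrac12(\mathsf X^2+\mathsf U^2+\mathsf W^2).
\end{equation}
We write $D_l,\mathsf X_l,\mathsf U_l,\mathsf W_l$ for these quantities at
$(z',z)=(z_l,z_{l-1})$.

In the inner loop, $\log x$, and hence $\log(|B|x)$, is a $\frac15$-Lipschitz function of $u$
in the supremum norm. The map $t\mapsto\clip(ae^{-t})$ is $1$-Lipschitz for every real $a$. So
one round contracts $u$ by the factor $\frac15$, and the last two values of $u$ differ by at
most $5^{-I}$. It follows that
\begin{equation}\label{eq:xupdate}
  10\log x_{l+1}+|B|^\top u_{l+1}^2=10\log x_l+|B|^\top u_l^2
   +\eta(r-B^\top\tilde u_l-A^\top\tilde w_l)+\varrho_l ,
\end{equation}
where $\|\varrho_l\|_\infty\le2\cdot5^{-I}\le\eta\zeta/(3\Gamma)$. The updates of $u$ and $w$
solve the corresponding equations for $\nabla_u\omega$ and $\nabla_w\omega$ exactly, up to
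projection onto their intervals. Consequently, for every $z$ in the domain,
\begin{equation}\label{eq:three}
\begin{split}
  \eta\ip{2G_l-G_{l-1}}{z-z_{l+1}}+\ip{\varrho_l}{x-x_{l+1}}
   &\le\ip{\nabla\omega(z_{l+1})-\nabla\omega(z_l)}{z-z_{l+1}}\\
   &=D(z,z_l)-D(z,z_{l+1})-D_{l+1}.
\end{split}
\end{equation}

In Steps 2--5 we prove by induction that $Ax_l\le\Gamma\one$ for all $l\le K$. Fix $0\le k<K$
and assume this for $l\le k$. The first row of $A$ gives $\|x_l\|_1\le\Gamma$ for these $l$.

\emph{Step 2: rates of change.} Put $P=1/(2\eta\Gamma)=1280L$. For $l\le k$ the entries of
$A\tilde x_l-\one$ are at most $2\Gamma$ in absolute value, so
\begin{equation}\label{eq:wrate}
  \|\log w_{l+1}-\log w_l\|_\infty\le1/P .
\end{equation}
In particular $|w_{l\pm1}-w_l|\le w_l/2$ and $w_l/2\le\tilde w_l\le2w_l$ for $0\le l\le k$.
The entries of $r-B^\top\tilde u_l$ are at most $3$ in absolute value. Summing
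\eqref{eq:xupdate} thus gives, for $0\le l\le l'\le k+1$,
\begin{equation}\label{eq:xsum}
  \Big\|10(\log x_{l'}-\log x_l)+\eta\sum_{q=l}^{l'-1}A^\top\tilde w_q\Big\|_\infty
  \le1+4\eta(l'-l).
\end{equation}
If moreover $l'-l\le1/\eta$, then
\begin{equation}\label{eq:xrate}
  x_{l'}\le2x_l\odot\exp\Big(-\frac\eta{20}\sum_{q=l}^{l'-1}A^\top w_q\Big)\le2x_l .
\end{equation}

\emph{Step 3: the cross terms.} Write $\dot z_l=z_l-z_{l-1}$ and
\[
  C_l=\ip{G_l-G_{l-1}}{\dot z_{l+1}}
   =\ip{B^\top\dot u_{l+1}+A^\top\dot w_{l+1}}{\dot x_l}
    -\ip{B^\top\dot u_l+A^\top\dot w_l}{\dot x_{l+1}} .
\]
We have $C_0=0$, and we claim that
\begin{equation}\label{eq:cross}
  \eta C_l\le\tfrac12(D_l+D_{l+1})+\eta\zeta,\qquad1\le l\le k .
\end{equation}
Regard $C_l$ as a sum over columns. Call the column $j$ heavy if $(A^\top w_l)_j>M$, and light
otherwise.

Let $j$ be heavy and put $a=(A^\top w_l)_j$. By \eqref{eq:wrate}, $(A^\top w_q)_j\ge a/4>1$
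whenever $\max(0,l-P-1)\le q\le l$. Since $A^\top w_0\le\one$, this forces $l-P-1\ge1$. Apply
\eqref{eq:xrate} from the time $l-P-1$, noting that $P+2\le1/\eta$. It shows that the $j$th
entries of $x_{l-1}$, $x_l$ and $x_{l+1}$ are at most
$2\Gamma e^{-\eta Pa/80}=2\Gamma e^{-a/(160\Gamma)}$. The column thus contributes at most
\[
  2\Gamma(2+a)e^{-a/(160\Gamma)}\le2\Gamma(2+M)\Theta^{-2}
\]
to $C_l$, because the left-hand side decreases in $a$ for $a\ge M=320\Gamma L$. There are at
most $\zeta\Theta$ columns. If $\Theta_0$ is large enough that $2\Gamma(2+M)\le\Theta$, the
heavy columns contribute at most $\zeta$ in total.

Let $j$ be light. The $j$th entries of $A^\top\tilde w_{l-1}$ and $A^\top\tilde w_l$ lie in
$[0,4M]$, and $4M\eta=\frac12$. By \eqref{eq:xsum}, the $j$th entries of $x_{l\pm1}$ are at
most $2x_{l,j}$. For $q,q'\in\{l,l+1\}$, the Cauchy--Schwarz inequality now gives
\begin{align*}
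  \sum_{i,\ j\text{ light}}|B_{ij}|\,|\dot u_{q,i}|\,|\dot x_{q',j}|
   &\le\ip{|B|x_l}{\dot u_q^2}^{1/2}
     \Big(\sum_{j\text{ light}}\frac{\dot x_{q',j}^2}{x_{l,j}}\Big)^{1/2}
   \le\sqrt2\,\mathsf U_q\mathsf X_{q'},\\
  \sum_{i,\ j\text{ light}}A_{ij}\,|\dot w_{q,i}|\,|\dot x_{q',j}|
   &\le\Big(\sum_i(Ax_l)_i\frac{\dot w_{q,i}^2}{w_{l,i}}\Big)^{1/2}
     \Big(\sum_{j\text{ light}}(A^\top w_l)_j\frac{\dot x_{q',j}^2}{x_{l,j}}\Big)^{1/2}
   \le2\sqrt{\Gamma M}\,\mathsf W_q\mathsf X_{q'} .
\end{align*}
By \eqref{eq:D}, the light columns contribute at most
\[
  2M\big[(\mathsf U_{l+1}+\mathsf W_{l+1})\mathsf X_l
   +(\mathsf U_l+\mathsf W_l)\mathsf X_{l+1}\big]\le4M(D_l+D_{l+1}).
\]
This proves \eqref{eq:cross}.

\emph{Step 4: the gap of the average.} Put $\bar z=(z_k+\sum_{l=1}^kz_l)/(k+1)$. Telescoping
gives
\[
  \sum_{l=0}^k\ip{2G_l-G_{l-1}}{z-z_{l+1}}
   =(k+1)\gap(\bar z,z)-\gap(z_k,z_{k+1})-\sum_{l=0}^kC_l .
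\]
Let $z$ satisfy $\|x\|_1\le1$ and $\|w\|_1\le3$. By \eqref{eq:xrate},
$\|x_{l+1}\|_1\le2\Gamma$ for $l\le k$, so $|\ip{\varrho_l}{x-x_{l+1}}|\le\eta\zeta$. Summing
\eqref{eq:three} and using \eqref{eq:cross}, we obtain
\[
  \eta(k+1)\big(\gap(\bar z,z)-2\zeta\big)\le D(z,z_0)-D(z,z_{k+1})+\eta\gap(z_k,z_{k+1}).
\]
We bound the three terms on the right. First,
\[
  D(z,z_0)\le10(2L+1)+(6L+5)+1\le42L .
\]
Second, by \eqref{eq:D} and $\KL(w,w_{k+1}/2)\ge0$,
\[
  D(z,z_{k+1})\ge\KL(w,w_{k+1})\ge\tfrac12\|w_{k+1}\|_1-3 .
\]
Third, $\cL(x_{k+1};u_k,w_k)\le4\Gamma+1+2\|w_{k+1}\|_1$ and
$-\cL(x_k;u_{k+1},w_{k+1})\le\Gamma+\Gamma\|w_{k+1}\|_1$, so that
$\eta\gap(z_k,z_{k+1})\le1+\frac14\|w_{k+1}\|_1$. Together these give
\begin{equation}\label{eq:regret}
  \eta(k+1)\big(\gap(\bar z,z)-2\zeta\big)+\tfrac14\|w_{k+1}\|_1\le50L .
\end{equation}

\emph{Step 5: closing the induction.} Take $z=(0,0,\kappa\one+e_1)$. Then
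$\cL(0;\bar u,\bar w)\ge0$ and
$\cL(\bar x;0,w)\le\ip r{\bar x}-\|\bar x\|_1+\|w\|_1\le2$, so $\gap(\bar z,z)\ge-2$. Since
$\eta K\le50L\Theta+1$, inequality \eqref{eq:regret} yields
\[
  \|w_{k+1}\|_1\le200L+16\eta K\le\Theta^2
\]
when $\Theta_0$ is large enough. If $k+1\le1/\eta$, then \eqref{eq:xrate} gives
$Ax_{k+1}\le2Ax_0\le\Gamma\one$. Otherwise put $l_0=k+1-1/\eta$, which is a positive integer.
By \eqref{eq:xrate}, $Ax_l\ge\frac12Ax_{k+1}$ for $l_0\le l\le k$. As $w_{l_0}\ge\kappa\one$,
the update of $w$ implies
\[
  4L\,\one\ge\log w_{k+1}-\log w_{l_0}
   \ge\eta\sum_{l=l_0}^k(Ax_l-\one)+\eta(Ax_k-Ax_{l_0-1})
   \ge\tfrac12Ax_{k+1}-2\cdot\one .
\]
Hence $Ax_{k+1}\le(8L+4)\one\le\Gamma\one$, and the induction is complete.

\emph{Step 6: exact feasibility.} For $k=K-1$, the point $\bar z$ is the output of the
algorithm, and \eqref{eq:regret} gives $\gap(\bar z,z)\le3\zeta$ whenever $\|x\|_1\le1$ and
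$\|w\|_1\le3$. Let
\[
  a=\max_i\big((A\bar x)_i-1\big)^+,\qquad
  c=\max_j\big(r-B^\top\bar u-A^\top\bar w\big)_j^+ ,
\]
with maximisers $i$ and $j$, and with $c=0$ if no column was retained. Choose $x=e_j$ if
$c>0$, and $x=0$ otherwise. Choose $w=\kappa\one+2e_i$ if $a>0$, and $w=\kappa\one$ otherwise.
Let $u$ be the indicator of the positive entries of $B\bar x-b$. Then
\[
  \ip b{\bar u}+\|\bar w\|_1+c=\cL(x;\bar u,\bar w)\le\cL(\bar x;u,w)+3\zeta
   \le F(\bar x)-2a+4\zeta .
\]
Define
\[
  \hat x=\frac{\bar x}{1+a},\qquad\hat u=\bar u,\qquad
  \hat w=\bar w+ce_1+\frac2\Theta\one,
\]
and extend $\hat x$ and $\hat u$ by zero to the discarded columns and rows. Then
$A\hat x\le\one$, and so $\|\bar x-\hat x\|_1=a\|\hat x\|_1\le a$. The function $F$ is
$2$-Lipschitz in $\ell_1$, whence $F(\hat x)\ge F(\bar x)-2a$. As $2N/\Theta\le2\zeta$, we
conclude that $\ip b{\hat u}+\|\hat w\|_1\le F(\hat x)+6\zeta$. The inequality
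$r\le B^\top\hat u+A^\top\hat w$ holds in the retained columns by the definition of $c$. In a
discarded column it holds because $(r-B^\top\hat u)_j\le2<\frac2\Theta(A^\top\one)_j$.
\end{proof}

\end{document}
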